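\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title[Ornstein-Uhlenbeck equations with variable diffusion]{Stability and instability for initial data in Ornstein-Uhlenbeck equations with variable diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of initial data, bounded in the domain of the generator, for the equation $\partial_tu=\tr(Q(x)\nabla^2u)+Bx\cdot\nabla u$ in $L^2(\R^N,\dd x)$ observed on a thick set. For constant $Q$, Chorfi and Maniar derived logarithmic stability from logarithmic convexity. We determine how far their result extends to uniformly elliptic matrices $Q(x)$ in the Gevrey scale. If $Q$ is uniformly analytic, stability holds with rate $|\log\delta|^{-2}$, and this rate is optimal when the observation set misses a ball. For $N\ge4$, every $B\neq0$ and every observation time, we then construct two counterexamples. The first is an arbitrarily small analytic perturbation of $Q=I_N$ for which logarithmic convexity fails. The second is a matrix in any prescribed Gevrey class of order $\sigma>1$, together with an open thick set, for which neither final state observability nor any conditional stability estimate holds.
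\end{abstract}

\maketitle

\section{Introduction}
Fix an integer $N\ge1$, a time $T>0$ and a real $N\times N$ matrix $B$. This paper deals with the equation
\begin{equation}\label{e1}
\left\{\begin{aligned}
&\partial_tu=\tr\left(Q(x)\nabla^2u\right)+Bx\cdot\nabla u, && 0<t<T,\quad x\in\R^N,\\
&u|_{t=0}=u_0\in L^2(\R^N).
\end{aligned}\right.
\end{equation}
Throughout, $Q$ is a \emph{diffusion matrix}: it is real, symmetric, smooth, bounded with all its derivatives, and $Q(x)\ge\kappa I_N$ for some $\kappa>0$. We write $\|\cdot\|$ for the norm of $L^2(\R^N,\dd x)$ and $\A$ for the generator associated with \eqref{e1}. The unknown $u_0$ is sought in
$$\mathcal I_M=\left\{u_0\in D(\A)\colon \|u_0\|_{D(\A)}\le M\right\},$$
and the data are the values of $u$ on $(0,T)\times\omega$, where $\omega$ is thick (Definition \ref{defthick}).

For constant $Q$, Chorfi and Maniar \cite[Proposition 1 and Theorem 4.2]{CM} proved the logarithmic convexity estimate
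\begin{equation}\label{lc}
\|u(t)\|\le K\|u_0\|^{1-ct/T}\|u(T)\|^{ct/T},\qquad 0\le t\le T.
\end{equation}
They combined it with the observability inequality of Alphonse and Bernier \cite{AB},
\begin{equation}\label{obs}
\|u(T)\|\le C\|u\|_{L^2(0,T;L^2(\omega))},
\end{equation}
and obtained, for $u_0\in\mathcal I_M$ and small measurements,
\begin{equation}\label{stab}
\|u_0\|\le \frac{C}{\left|\log\left(C_1\|u\|_{H^1(0,T;L^2(\omega))}\right)\right|}.
\end{equation}
Both ingredients come from the Fourier representation of the semigroup. This leads to the question that we address:
\begin{center}
\textbf{Robustness:} do these estimates survive when $Q$ depends on $x$?
\end{center}

Since \eqref{e1} is autonomous and uniformly parabolic with smooth coefficients, one would expect them to. The answer turns out to depend on the analyticity of $Q$.
\begin{itemize}
\item If $Q$ is uniformly analytic, then \eqref{stab} holds for all $N$, all $B$ and all thick sets. Moreover, the logarithm can be squared and the $H^1$ norm replaced by the $L^2$ norm. The exponent $2$ is optimal if $\omega$ misses a ball (Theorem \ref{thmA}).
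\item For $N\ge4$, every $B\ne0$ and every $T$, estimate \eqref{lc} fails for some analytic $Q$ arbitrarily close to $I_N$ (Theorem \ref{thmB}).
\item For $N\ge4$, every $B\ne0$, every $T$ and every $\sigma>1$, there are a diffusion matrix of Gevrey order $\sigma$ and an open thick set for which \eqref{obs} fails, and \eqref{stab} fails with any modulus of continuity in place of the logarithm (Theorem \ref{thmC}).
\end{itemize}
The last statement is the main result. For the classical drift $B=-I_N$, it holds with $Q$ arbitrarily close to $I_N$ and with $\omega$ equal to the whole space minus one arbitrarily thin slab.

Earlier stability estimates for this inverse problem \cite{ACM,CM1,CM}, surveyed in \cite{Ch}, concern constant diffusion matrices. The observability results of \cite{AM,BEP,BGST} allow dependence on time, but not on $x$. We know of no previous stability or instability result for \eqref{e1} with variable $Q$. On bounded domains, observability from measurable sets for analytic coefficients is due to Escauriaza, Montaner and Zhang \cite{EMZ}, and we follow their combination of analytic smoothing with propagation of smallness. The exponent $2$ corresponds to the known cost of approximate controllability for the heat equation \cite{FZ,Ph}.

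The counterexamples use the fact that, far from the origin, the drift turns slow variations of $Q$ in space into arbitrarily fast variations in time. A similar effect was used by Long and Zhao \cite[Proposition D.1]{LZ} in the study of Hessian estimates. Our time-dependent models are built by passing from one explicit solution to the next, a method that goes back to Pli\'s \cite{Pl} and Miller \cite{Mi}; see also \cite{DP}. The specific difficulty here is to keep the coefficients analytic, or as close to analytic as we wish, in space.

Section \ref{sec2} collects the tools. Section \ref{sec3} contains the stability estimate and its optimality. The two counterexamples occupy Sections \ref{sec4} and \ref{sec5}.

\section{Preliminaries}\label{sec2}

\subsection{Gevrey classes}
For $\sigma\ge1$, $r>0$ and a smooth scalar or matrix valued function $g$ on an open set $U$, put
$$\|g\|_{\sigma,r,U}=\sum_{k\ge0}\frac{r^k}{(k!)^\sigma}\sup_{x\in U,\ |e|=1}|\partial_e^kg(x)|,$$
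where matrices carry the operator norm. We omit $U$ when it is the whole space, and write $g\in G^\sigma$ if $\|g\|_{\sigma,r}<\infty$ for some $r$. Thus $G^1$ consists of the \emph{uniformly analytic} functions, those with a bounded holomorphic extension to a strip $\{|\mathrm{Im}\,x|<r\}$. For $\sigma>1$, the class $G^\sigma$ contains cutoff functions.

By Leibniz' formula these are Banach algebra norms. In particular, for scalar $\varrho$,
\begin{equation}\label{neu}
\|\varrho\|_{\sigma,r,U}\le\tfrac12\quad\Longrightarrow\quad\|(1+\varrho)^{-1}\|_{\sigma,r,U}\le2.
\end{equation}
We will also use the elementary bound
\begin{equation}\label{ml}
\sum_{k\ge0}\frac{X^k}{(k!)^b}\le2\exp\left(b(2X)^{1/b}\right),\qquad X,b>0.
\end{equation}

\subsection{The semigroup}
The substitution $u(t,x)=v(t,\e^{tB}x)$ transforms \eqref{e1} into
\begin{equation}\label{ev}
\partial_tv=\tr\left(a(t,y)\nabla^2v\right),
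\end{equation}
with $v(0)=u_0$ and
\begin{equation}\label{defa}
a(t,y)=\e^{tB}Q(\e^{-tB}y)\e^{tB^\top}.
\end{equation}
On bounded time intervals, $a$ is uniformly elliptic and its derivatives in $y$ are bounded. Since $\tr(a\nabla^2v)=\dv(a\nabla v)-(\dv a)\cdot\nabla v$, Lions' theorem provides a unique variational solution, also in the presence of a source term. The resulting maps $u_0\mapsto u(t)$ form a $C_0$-semigroup on $L^2(\R^N)$. Its generator $\A$ acts on Schwartz functions as the operator in \eqref{e1}.

We will need the bound
\begin{equation}\label{H2}
\|u_0\|_{H^2}\le C\|u_0\|_{D(\A)},\qquad u_0\in D(\A).
\end{equation}
To see it, note that $U(t)=tu_0$ solves $U'=\A U+u_0-t\A u_0$ with $U(0)=0$. By Duhamel's formula, $V(t,y)=tu_0(\e^{-tB}y)$ is the variational solution of \eqref{ev} with zero datum and a source of norm at most $C\|u_0\|_{D(\A)}$ in $L^2(0,1;L^2)$. The energy estimate for difference quotients in $y$ bounds $V$ in $L^2(0,1;H^2)$, which gives \eqref{H2}.

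\subsection{Thick sets}
\begin{definition}\label{defthick}
A measurable set $\omega\subset\R^N$ is thick if there is $R>0$ such that $\inf_{x}|\omega\cap B(x,R)|>0$.
\end{definition}

We use the following result of Vessella \cite{Ve}, in the form of \cite[Theorem 4]{AEWZ}. Suppose that $|\partial^\alpha g|\le M_0|\alpha|!\,(\rho R)^{-|\alpha|}$ on $B(0,2R)$ for all $\alpha$, where $0<\rho\le1$, and that $E\subset B(0,R)$ has positive measure. Then
$$\|g\|_{L^\infty(B(0,R))}\le C\Big(\frac1{|E|}\int_E|g|\Big)^\theta M_0^{1-\theta},$$
where $C$ and $\theta\in(0,1)$ depend only on $N$, $\rho$ and $|E|/R^N$.

\begin{lemma}\label{lemprop}
Let $\omega$ be thick and $\Omega=\{x\in\mathbb C^N\colon|\mathrm{Im}\,x|<r\}$. There are $C>0$ and $\theta\in(0,1)$ such that every holomorphic $g\in L^2(\Omega)$ satisfies
$$\|g\|\le C\|g\|_{L^2(\omega)}^\theta\|g\|_{L^2(\Omega)}^{1-\theta}.$$
\end{lemma}

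\begin{proof}
Cover $\R^N$ by balls $B(x_j,R)$ centered on a lattice, and choose sets $E_j\subset\omega\cap B(x_j,R)$ of equal positive measure. By Cauchy's estimates, the above result applies around $x_j$ with a fixed $\rho$ and with $M_j=C\|g\|_{L^2(\Omega\cap\{|\mathrm{Re}\,x-x_j|<3R\})}$. Square, sum over $j$ and apply H\"older's inequality.
\end{proof}

\section{Stability estimate for analytic diffusion matrices}\label{sec3}
In this section $Q\in G^1$, and $v$ solves \eqref{ev}--\eqref{defa} with $v(0)=u_0$. Fix $r\in(0,\frac12]$ so small that, uniformly in $t\in[0,1]$, the matrix $a(t,\cdot)$ is holomorphic, bounded and coercive on $\{|\mathrm{Im}\,y|<3r\}$. With $D=-\ii\nabla$, we have $\e^{-\eta\cdot D}g=g(\cdot+\ii\eta)$. The Fourier multiplier with symbol $|\xi|_\infty=\max_j|\xi_j|$ is denoted by $|D|_\infty$.

The first lemma uses the classical parameter trick, see \cite{An}.

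\begin{lemma}\label{lemshift}
There is $C_0>0$ such that, for $0<\tau\le1$ and $\eta_0,\eta_1\in\R^N$ of length at most $r$,
$$\|\e^{-\eta_1\cdot D}v(\tau)\|\le\e^{C_0/\tau}\|\e^{-\eta_0\cdot D}u_0\|.$$
\end{lemma}

\begin{proof}
By truncation and Fatou's lemma, we may assume that $\widehat{u_0}$ has compact support. Let $\eta(t)=\eta_0+t(\eta_1-\eta_0)/\tau$. For $z\in\mathbb C$ with $|z|<2$, let $w_z$ be the variational solution of
$$\partial_tw=\tr\left(a(t,y+z\eta(t))\nabla^2w\right)+z\eta'\cdot\nabla w,\qquad w(0)=u_0(\cdot+z\eta_0).$$
The forms and the datum are holomorphic in $z$, hence so is $w_z(\tau)\in L^2$. For real $z$, uniqueness gives $w_z(t)=v(t,\cdot+z\eta(t))$. Therefore $\widehat{w_z}(\tau,\xi)=\e^{\ii z\eta_1\cdot\xi}\widehat v(\tau,\xi)$ for all $|z|<2$. Take $z=\ii$. Since $|\eta'|\le1/\tau$, the energy estimate reads $\frac{\dd}{\dd t}\|w_\ii\|^2\le C\tau^{-2}\|w_\ii\|^2$, and the claim follows.
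\end{proof}

The next estimate takes the place of logarithmic convexity.

\begin{lemma}\label{lemback}
There are $C,c>0$ such that, for $0<\tau\le1$,
$$\|\e^{-r|D|_\infty}u_0\|\le C\|v(\tau)\|+C\e^{-c/\tau}\|u_0\|.$$
\end{lemma}

\begin{proof}
Let $m$ be an entry of $a(t,\cdot)$ or of $\dv a(t,\cdot)$, and let $0\le s\le r$. Up to a factor $2N$, the quantity $\|\e^{s|D|_\infty}g\|^2$ equals $\sum_{j,\pm}\|g(\cdot\pm\ii se_j)\|^2$. Hence $\|\e^{s|D|_\infty}(mg)\|\le C\|\e^{s|D|_\infty}g\|$. By duality, the same holds with $-s$ in place of $s$.

Put $s(t)=r(1-\frac t{2\tau})$ and $w(t)=\e^{-s(t)|D|_\infty}v(t)$. The divergence form of the equation gives
$$\frac12\frac{\dd}{\dd t}\|w\|^2\ge\frac r{2\tau}\langle|D|_\infty w,w\rangle-C_2\big\||D|_\infty w\big\|^2-C_2\|w\|^2.$$
Frequencies with $|\xi|_\infty\le r/(2C_2\tau)$ contribute a nonnegative amount to the sum of the first two terms. For the others, $|\xi|_\infty^2\e^{-2s(t)|\xi|_\infty}\le C\e^{-2c/\tau}$, because $s(t)\ge r/2$. Consequently,
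$$\frac{\dd}{\dd t}\|w\|^2\ge-2C_2\|w\|^2-C\e^{-2c/\tau}\|u_0\|^2.$$
Integrate over $(0,\tau)$ and use $\|w(\tau)\|\le\|v(\tau)\|$.
\end{proof}

By homogeneity it suffices to consider $M=1$. The best modulus of stability is
$$\mathfrak m(\delta)=\sup\left\{\|u_0\|\colon u_0\in\mathcal I_1,\ \|u\|_{L^2(0,T;L^2(\omega))}\le\delta\right\}.$$

\begin{theorem}\label{thmA}
Let $Q\in G^1$ be a diffusion matrix and let $\omega$ be thick. There is $C>0$ such that, for all small $\delta>0$,
$$\mathfrak m(\delta)\le C|\log\delta|^{-2}.$$
If $\R^N\setminus\omega$ contains a ball, then also $\mathfrak m(\delta)\ge c|\log\delta|^{-2}$ for some $c>0$ and all small $\delta$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $u_0$ be as in the definition of $\mathfrak m(\delta)$, and let $0<h\le\min(1,T)$. Choose $\tau\in(h/2,h)$ with $\|u(\tau)\|_{L^2(\omega)}\le(2/h)^{1/2}\delta$. By Lemma \ref{lemshift} with $\eta_0=0$, the function $u(\tau)$ is holomorphic in a fixed strip, where its $L^2$ norm is at most $\e^{C/h}$. Lemma \ref{lemprop} yields $\|v(\tau)\|\le\e^{C/h}\delta^\theta$. By Lemma \ref{lemback},
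$$\|\e^{-r|D|_\infty}u_0\|\le\e^{C/h}\delta^\theta+C\e^{-c/h}.$$
We use this for the frequencies $|\xi|_\infty\le c/(2rh)$, and \eqref{H2} for the others. This gives
$$\|u_0\|\le\e^{C_3/h}\delta^\theta+C\e^{-c/(2h)}+Ch^2.$$
It remains to take $h=2C_3/(\theta|\log\delta|)$.

\emph{Lower bound.} Suppose that $\omega$ misses $B(x_0,2\rho)$. For large $K$, let
$$u_0(x)=\exp\left(\ii Kx_1-K|x-x_0|^2\right),\qquad \tau=\frac{4C_0}{rK}.$$
Then $\|u_0\|_{D(\A)}\le CK^2\|u_0\|$ and $\|u_0(\cdot+\ii re_1)\|\le\e^{-Kr/2}\|u_0\|$. Lemma \ref{lemshift} with $\eta_0=re_1$ and $\eta_1=0$ shows that $\|u(t)\|\le C\e^{-Kr/4}\|u_0\|$ for $\tau\le t\le T$.

For $t\le\tau$, the set $\e^{tB}\omega$ misses $B(x_0,\rho)$. The energy estimate with the weight $\varphi(y)=\beta K\min(|y-x_0|,\rho)$ gives
$$\|\e^\varphi v(t)\|\le C\e^{C\beta^2K^2\tau}\|\e^\varphi u_0\|\le C\e^{C'\beta^2K}\|u_0\|.$$
For a small fixed $\beta>0$, this implies $\|u(t)\|_{L^2(\omega)}\le C\e^{-\beta\rho K/2}\|u_0\|$. After normalization, we obtain $\mathfrak m(C\e^{-cK})\ge cK^{-2}$ for all large $K$. The same holds for real data, by taking the real or the imaginary part.
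\end{proof}

\section{Lack of logarithmic convexity for analytic diffusion matrices}\label{sec4}
From now on, $N\ge4$ and $B\ne0$.

\subsection{From time-dependent to autonomous equations}
Choose $x_*\in\R^N$ whose minimal polynomial with respect to $B$ is the minimal polynomial of $B$. Then $Bx_*\neq0$. Since $\e^{sB}$ is a polynomial in $B$, the equality $\e^{sB}x_*=x_*$ forces $\e^{sB}=I_N$. After a rotation, $Bx_*$ is parallel to $e_N$. Let $Y=\{y\in\R^N\colon y_N=0\}$ and let $\Pi$ be the orthogonal projection onto $Y$, so that $\Pi Bx_*=0$. Functions on $Y$ are viewed as functions on $\R^N$ independent of $y_N$ when we take their Hessians.

Given $T_0,S>0$, let $\J$ be one of the following:
\begin{itemize}
\item a compact interval containing $[0,T_0+S]$ in its interior, on which the orbit $s\mapsto\e^{-sB}x_*$ is injective;
\item the circle $\R/P\mathbb Z$, if this orbit has least period $P>S$.
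\end{itemize}
Set $r_\J=2\max_{s\in\J}\max(\|\e^{sB}\|,\|\e^{-sB}\|)$. A slab of width $\varepsilon$ is the region between two parallel hyperplanes at distance $\varepsilon$.

\begin{lemma}\label{lemtr}
Let $\sigma\ge1$ and $\chi\in C_c^\infty(0,S)$. Let $a$ be a Borel field of real symmetric $N\times N$ matrices on $\J\times Y$, and suppose that $q(s,y)=\e^{-sB}a(s,y)\e^{-sB^\top}$ satisfies
$$q\ge\kappa I_N,\qquad\sup_s\|q(s,\cdot)-I_N\|_{\sigma,r_\J}\le\eta$$
for some $\kappa\in(0,1]$ and $\eta<\infty$. Let $w_k\in C_c^\infty([0,T_0+S]\times Y)$ satisfy
\begin{equation}\label{quasi}
\sup_k\|w_k\|_{L^2}<\infty,\qquad\left\|\partial_sw_k-\tr(a\nabla^2w_k)\right\|_{L^2}\to0.
\end{equation}
Then there are a diffusion matrix $Q$ with $\|Q-I_N\|_{\sigma,1}\le8\eta$, numbers $R_k\to\infty$ and solutions $u_k$ of \eqref{e1} with the following properties.
\begin{itemize}
\item[(i)] The sequence $u_k(0)$ is bounded in $D(\A)$, and for $0\le t\le T_0$,
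$$c\|\chi(\cdot-t)w_k\|_{L^2}-o(1)\le\|u_k(t)\|\le C\|\chi(\cdot-t)w_k\|_{L^2}+o(1).$$
\item[(ii)] Let $\Sigma_k=\{\e^{-sB}(R_kx_*+y)\colon(s,y)\in\supp w_k\}$. The set $\Sigma=\bigcup_k\Sigma_k$ is closed, and $\|u_k\|_{H^1(0,T_0;L^2(\R^N\setminus\Sigma))}\to0$.
\item[(iii)] If all $w_k$ are supported in $\{|y_1|\le2d\}$, then the intersection of $\Sigma$ with any unit ball lies in a slab of width $5dr_\J$.
\end{itemize}
\end{lemma}

\begin{proof}
Mollify $q$ in $s$, after extending it by $I_N$ if $\J$ is an interval. We obtain fields $q_k$ that are Lipschitz in $(s,y)$ and obey the same bounds as $q$. If the mollification is fine enough, \eqref{quasi} remains true with $a_k=\e^{sB}q_k\e^{sB^\top}$ in place of $a$. Below, $O_k(\cdot)$ denotes a bound whose constant may depend on $q_k$ and $w_k$, but not on the numbers $R_j$. These numbers are chosen inductively, each large enough.

\emph{Step 1: coordinates.} The map $\Psi(s,y)=\e^{-sB}(x_*+y)$ is injective on $\J\times\{0\}$. Its differential is invertible there, because $Bx_*\notin Y$. For small $\rho$, it is therefore a diffeomorphism from $\operatorname{int}\J\times\{y\in Y\colon|y|<\rho\}$ onto a bounded open set $\mathcal O$ at positive distance from the origin. We take the sets $E_k=R_k\mathcal O$ pairwise disjoint. Writing $R=R_k$, we define coordinates $(s(x),y(x))$ on $E_k$ by
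$$x=\e^{-sB}(Rx_*+y)=R\,\Psi(s,y/R).$$
In these coordinates, $Bx\cdot\nabla_x=-\partial_s$.

By scaling, $E_k$ contains the $cR$-neighborhood of $\Sigma_k$, and $\nabla s$, $\nabla^2s$, $\nabla^2y$ are $O(1/R)$ in that neighborhood. Differentiating $y=\Pi(\e^{sB}x-Rx_*)$ and using $\Pi Bx_*=0$, we find
\begin{equation}\label{jac}
\frac{\partial y}{\partial x}=\Pi\e^{sB}+O_k(1/R),\qquad\dd x\asymp R\,\dd s\,\dd y\qquad\text{on }\Sigma_k.
\end{equation}
Let $x\in\Sigma_k$ and $|x'-x|\le cR$, and put $\vartheta=s(x')-s(x)=O(|x-x'|/R)$. Using $\Pi Bx_*=0$ again, we get
\begin{equation}\label{freeze}
\begin{aligned}
\Pi\big(\e^{s(x')B}x-Rx_*\big)-y(x)&=\Pi(\e^{\vartheta B}-I_N)(Rx_*+y(x))\\
&=O_k\big((1+|x-x'|^2)/R\big).
\end{aligned}
\end{equation}

\emph{Step 2: the matrix $Q$.} For $x\in\R^N$, put
$$G_{x'}(x)=q_k\left(s(x'),\Pi\big(\e^{s(x')B}x-R_kx_*\big)\right)\quad\text{if }x'\in E_k,$$
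and $G_{x'}=I_N$ if $x'\notin\bigcup_kE_k$. With $\Gamma$ the standard Gaussian density, define
$$Q(x)=\int_{\R^N}\Gamma(x-x')\,G_{x'}(x)\,\dd x'.$$
Then $Q\ge\kappa I_N$. For unit vectors $e$, we have $|\partial_e^j(G_{x'}-I_N)|\le\eta2^{-j}(j!)^\sigma$ and $\|\partial_e^i\Gamma\|_{L^1}\le\sqrt{i!}$. By Leibniz' formula,
$$\|Q-I_N\|_{\sigma,1}\le\eta\sum_{j\ge0}2^{-j}\sum_{i\ge0}(i!)^{-1/2}\le8\eta.$$
Moreover, \eqref{freeze}, the Lipschitz continuity of $q_k$ and the decay of $\Gamma$ give
\begin{equation}\label{Qq}
Q(x)=q_k(s(x),y(x))+O_k(1/R_k)\qquad\text{on }\Sigma_k.
\end{equation}

\emph{Step 3: the solutions.} For $0\le t\le T_0$, define $U_k(t)\in C_c^\infty(\R^N)$, supported in $\Sigma_k$, by
$$U_k(t,x)=R_k^{-1/2}\chi(s-t)\,w_k(s,y).$$
On the circle, $s$ stands for its representative in $[t,t+P)$. By \eqref{jac} and \eqref{Qq},
$$(\partial_t-\A)U_k=R_k^{-1/2}\Big[\chi(s-t)\big(\partial_sw_k-\tr(a_k\nabla^2w_k)\big)+O_k(1/R_k)\mathbf 1_{\Sigma_k}\Big].$$
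If $R_k$ grows fast enough, this tends to zero in $L^2(\R^N)$, uniformly in $t$. The same holds for $\partial_tU_k$, which is obtained by replacing $\chi$ with $-\chi'$.

Let $u_k$ be the solution with datum $U_k(0)$. Then $\partial_tu_k$ is the solution with datum $\A U_k(0)=\partial_tU_k(0)+o(1)$, which is bounded in $L^2$. Duhamel's formula shows that $u_k-U_k\to0$ in $C^1([0,T_0];L^2)$. This proves (i) and (ii).

Finally, a unit ball meets at most one $\Sigma_k$. If $x,x'\in\Sigma_k$ and $|x-x'|\le2$, then \eqref{freeze} reads $\Pi\e^{s(x')B}(x-x')=y(x)-y(x')+O_k(1/R_k)$. Under the assumption of (iii), we obtain $|e_1\cdot\e^{s(x')B}(x-x')|\le5d$. For fixed $x'$, this confines $x$ to a slab of width at most $5dr_\J$.
\end{proof}

\subsection{A solution that vanishes in finite time}
Both of our time-dependent models are perturbations of an operator
$$\mathcal L_f=\partial_t-\partial_1^2-(1+f(t))\partial_2^2-(1-f(t))\partial_3^2$$
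on $\R\times\R^3$. We glue solutions of $\mathcal L_fW=0$ into a function $v$, and absorb each gluing error $F$ into the coefficients by the identity
\begin{equation}\label{abs}
\tr(m\nabla^2v)=1+\varrho,\quad b=\frac{Fm}{1+\varrho}\qquad\Longrightarrow\qquad\tr(b\nabla^2v)=F.
\end{equation}
Here $m$ is a symmetric matrix field. By \eqref{neu}, $b$ is small in a Gevrey norm as soon as $Fm$ and $\varrho$ are.

By a \emph{model} we mean a Borel field $a$ of real symmetric $3\times3$ matrices on $\R\times\R^3$, together with a real function $v$ satisfying \eqref{ev} almost everywhere. We require that $v$ be smooth in $y$ and locally Lipschitz in $t$, and that $v$, $\partial_tv$ and each $y$-derivative of $v$ be bounded for $t$ in bounded sets.

\begin{lemma}\label{lemplis}
Let $t_*,r>0$ and $0<\varepsilon<1$. There is a model with $\sup_t\|a(t,\cdot)-I_3\|_{1,r}\le\varepsilon$ such that $v(t,\cdot)$ is $2\pi$-periodic, is not identically zero for $t<t_*$, and vanishes for $t\ge t_*$.
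\end{lemma}

\begin{proof}
Let $\xi_1=(1,1,1)$, $\xi_2=(1,-1,-1)$, $\xi_3=(-1,1,-1)$, $\xi_4=(-1,-1,1)$, and
$$\Theta=c_1+c_2+c_3+s_4,\qquad c_i=\cos(\xi_i\cdot y),\quad s_i=\sin(\xi_i\cdot y).$$
Then $\partial_j^2\Theta=-\Theta$ for each $j$. The four matrices $\xi_i\otimes\xi_i$ are linearly independent, so $c_1,c_2,c_3,s_4$ are linear combinations of the entries of $\nabla^2\Theta$. Since $\sum_i\xi_i=0$, we have
$$1=s_4^2+c_4\,(c_1c_2c_3-c_1s_2s_3-s_1c_2s_3-s_1s_2c_3).$$
Hence $\tr(m_0\nabla^2\Theta)=1$ for a symmetric matrix $m_0$ of trigonometric polynomials.

For $n\ge n_0$, with $n_0$ large, let $\Delta_n=[t_*-\frac1n,t_*-\frac1{n+1})$. Set $f=(-1)^n\varepsilon/2$ on $\Delta_n$ and $f=0$ elsewhere. Let $D_n=n^3\diag(1,2,1)$ for even $n$ and $D_n=n^3\diag(1,1,2)$ for odd $n$. The function $W_n=\e^{g_n(t)}\Theta(D_ny)$ solves $\mathcal L_fW_n=0$ if
$$g_n'=-n^6\left(6+3(-1)^nf\right).$$
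Fix the constants so that $g_{n+1}=g_n$ at the midpoint of $\Delta_n$. On $\Delta_n$ we have $(g_{n+1}-g_n)'\ge\varepsilon n^6$. Therefore $g_{n+1}-g_n\le-\varepsilon n^4/5$ on the first quarter of $\Delta_n$, and $g_{n+1}-g_n\ge\varepsilon n^4/5$ on the last quarter.

Put $v=\sum_{n\ge n_0}\chi_n(t)W_n$. The cutoff $\chi_n$ rises from $0$ to $1$ in the first quarter of $\Delta_{n-1}$, falls back to $0$ in the last quarter of $\Delta_n$, and satisfies $|\chi_n'|\le Cn^2$. The first cutoff $\chi_{n_0}$ equals $1$ at all earlier times. Then $\mathcal L_fv=0$ outside these quarters.

On the first or last quarter of $\Delta_n$, we have $v=W_i+\chi_jW_j$, where $\{i,j\}=\{n,n+1\}$ and $g_j-g_i\le-\varepsilon n^4/5$. Apply \eqref{abs} with
$$F=\chi_j'W_j,\qquad m=\e^{-g_i}D_i^{-1}m_0(D_iy)D_i^{-1},\qquad\varrho=\chi_j\tr(m\nabla^2W_j).$$
Both $Fm$ and $\varrho$ are $\e^{g_j-g_i}$ times trigonometric polynomials with boundedly many terms, bounded coefficients and frequencies $O(n^3)$. Their $\|\cdot\|_{1,r}$ norms are thus at most $C\exp(Crn^3-\varepsilon n^4/5)$. For large $n_0$, the matrix $a=\diag(1,1+f,1-f)+b$, with $b=0$ outside the quarters, satisfies the required bound.

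The function equal to $\max(g_n,g_{n+1})$ on $\Delta_n$ is continuous, and its derivative is at most $-4n^6$ on $\Delta_n$. It is therefore at most $C-cn^5$ there. Hence $v$, $\partial_tv$ and all $y$-derivatives of $v$ tend uniformly to zero as $t\uparrow t_*$.
\end{proof}

We can now state the result of this section.

\begin{theorem}\label{thmB}
Let $N\ge4$, $B\ne0$, $T>0$ and $\varepsilon>0$. There are a diffusion matrix with $\|Q-I_N\|_{1,1}\le\varepsilon$, a constant $M$ and solutions $u_k$ of \eqref{e1} such that
$$u_k(0)\in\mathcal I_M,\qquad\|u_k(0)\|=1,\qquad\|u_k(T)\|\to0.$$
In particular, for every small $t>0$, no estimate $\|u(t)\|\le K\|u_0\|^{1-\theta}\|u(T)\|^\theta$ with $\theta\in(0,1]$ holds for all solutions.
\end{theorem}

\begin{proof}
Take $T_0=S\le T$ and $\J=[-S,3S]$, with $S$ so small that the orbit of $x_*$ is injective on $\J$ and $\|\e^{-sB}\e^{-sB^\top}-I_N\|\le\varepsilon/16$ there. Apply Lemma \ref{lemplis} with $t_*=S/2$ and $r=r_\J$, and complete $a$ by an identity block. If $a$ is close enough to the identity, the assumptions on $q$ in Lemma \ref{lemtr} hold with $\sigma=1$ and $\eta=\varepsilon/8$.

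Let $\varphi\in C_c^\infty(Y)$ equal $1$ near the origin, and consider
\begin{equation}\label{wk}
k^{-\nu/2}\varphi(y/k)\,v(s,y_1,y_2,y_3)
\end{equation}
with $\nu=N-1$. These functions are bounded in $L^2([0,T_0+S]\times Y)$ and solve \eqref{ev} up to an error $O(1/k)$ in that space. A sufficiently fine mollification in $s$ gives functions $w_k$ that satisfy \eqref{quasi} and vanish for $s\ge S$.

Choose $\chi$ with $\chi(S/4)\neq0$. Then $\liminf\|\chi w_k\|_{L^2}>0$, whereas $\chi(\cdot-S)w_k=0$. By Lemma \ref{lemtr}(i), $\liminf\|u_k(0)\|>0$ and $\|u_k(S)\|\to0$, hence $\|u_k(T)\|\to0$. We discard finitely many terms and normalize. The last assertion follows from $\|u_k(t)\|\ge1-CMt$.
\end{proof}

\begin{remark}
The drift is essential. For $B=0$ the semigroup is analytic, so estimates of the above form hold for every diffusion matrix by the theorem of Krein and Prozorovskaya, see \cite[Theorem 2]{Ch}.
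\end{remark}

\section{Lack of stability for Gevrey diffusion matrices}\label{sec5}
We now need a model whose solution stays in a slab for all times. Its decay rate in $y_1$ will increase at a sequence of points accumulating at the edge of the slab. Each change of rate is hidden under a train of Gaussian solutions, which replace one another in time thanks to the oscillations of $f$. One lacunary function $f$, independent of $y$, serves all the points at once. All corrections that depend on $y$ near the edge are then exponentially small, which allows us to reach every $\sigma>1$.

\begin{lemma}\label{lemslab}
Let $\sigma>1$ and $r,d,P,\varepsilon>0$. There is a model, with $a$ of period $P$ in $t$ and $\sup_t\|a(t,\cdot)-I_3\|_{\sigma,r}\le\varepsilon$, such that
$$v=0\ \text{ for }|y_1|\ge2d,\qquad v=\e^{-\Lambda t+\psi(y_1)}\cos\left(k_0\cdot(y_2,y_3)\right)\ \text{ for }|y_1|\le d,$$
where $\Lambda>0$, $k_0\in\R^2$ and $\psi$ is continuous.
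\end{lemma}

\begin{proof}
Write $y=(z,y')$ with $y'=(y_2,y_3)$. The function $v$ will be even in $z$, so we describe the construction for $z\ge0$. Fix $\sigma_0\in(1,\sigma)$ and an integer $p\ge6$ such that
\begin{equation}\label{p}
p-\frac92>\frac5{\sigma-\sigma_0}.
\end{equation}
All cutoffs in $z$ are taken in $G^{\sigma_0}$. We first choose a large number $A$, and then a large integer $n_0$. Implied constants do not depend on $n_0$, on $n\ge n_0$ or on $t$.

\emph{Step 1: steady waves.} Let $\lambda_n=n^p$, $z_n=2d-1/n$ and $\Lambda=A\lambda_{n_0}^2$. Take an odd function $g\in G^{\sigma_0}$ with $g=1$ on $[d,\infty)$. Define a continuous function $\psi$ on $[0,2d)$ by $\psi(0)=0$ and
$$\psi'=-\lambda_{n_0}g\ \text{ on }(0,z_{n_0}),\qquad\psi'=-\lambda_n\ \text{ on }(z_{n-1},z_n),\quad n>n_0.$$
On the interval with right endpoint $z_n$, set
$$V=\e^{-\Lambda t+\psi(z)}\cos\left((\lambda_n^2+\Lambda)^{1/2}\,\theta_0\cdot y'\right),\qquad\theta_0=(1,1)/\sqrt2.$$
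The terms containing $f$ cancel in $\mathcal L_fV$. Thus $\mathcal L_fV=0$ for $z\ge d$, away from the points $z_n$. For $|z|\le d$, we have $\mathcal L_fV=\tr(b_0\nabla^2V)$, where
$$b_0=-\frac{\lambda_{n_0}^2(1-g^2)+\lambda_{n_0}g'}{\lambda_{n_0}^2+\Lambda}\,(0,\theta_0)\otimes(0,\theta_0).$$
This field is supported in $\{|z|\le d\}$. We fix $A$ so that $\|b_0\|_{\sigma,r}\le\varepsilon/3$ for all $n_0$.

\emph{Step 2: the function $f$.} Let $h_l=10^{-6l}P$ and $\gamma=1/(2p+8)$. Let $l(n)$ be the least $l$ with $h_l\le n^{-p-4}$, and set
$$f(t)=\sum_{l\ge l(n_0)}h_l^\gamma\sin(\pi t/h_l).$$
For large $n_0$, this function is $P$-periodic and $\sum_{l\ge l(n_0)}h_l^\gamma$ is as small as we wish.

Fix $n\ge n_0$. Write $h=h_{l(n)}\asymp n^{-p-4}$, so that $h^\gamma\asymp n^{-1/2}$, and let $t_j=jh$ for $j\in\mathbb Z$. Let $f_<$ be the sum of the terms with $l<l(n)$. For $\tau=t-t_j\in[-h,h]$, we have
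\begin{equation}\label{intf}
(-1)^j\int_{t_j}^t\big(f-f_<(t_j)\big)=\frac{h^{1+\gamma}}\pi\Big(1-\cos\frac{\pi\tau}h+\vartheta\Big),\qquad|\vartheta|\le\frac1{100}.
\end{equation}
Indeed, the term $l=l(n)$ gives the main part. The slower terms contribute at most $\frac12h^2\|f_<'\|_\infty\le\frac\pi2h^{1+\gamma}\sum_{i\ge1}10^{-3i}$, and the faster ones at most $\frac2\pi h^{1+\gamma}\sum_{i\ge1}10^{-6i}$.

\emph{Step 3: Gaussian waves.} We work in the layer $|\zeta|<5$, where $\zeta=n^3(z-z_n)$. These layers are pairwise disjoint and contained in $\{d<z<2d\}$. Put
$$\ell=\frac{\lambda_n+\lambda_{n+1}}2,\qquad H=\frac{\lambda_{n+1}-\lambda_n}{2n^3}\asymp n^{p-4},\qquad\alpha=Hn^6.$$
In the layer, $\psi(z)=\psi(z_n)-\ell(z-z_n)-H|\zeta|$. Consider the quadratic polynomial
$$\Phi(z)=\psi(z_n)-\ell(z-z_n)+H(1-\zeta^2).$$
It satisfies $\Phi''=-2\alpha$ and, in the layer, $\Phi'=-\ell(1+O(1/n))$. Note that $\alpha h=O(n^{-2})$. For $|\tau|=|t-t_j|\le h$, define $\mu_j>0$ and $\phi_j$ by
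\begin{align*}
\mu_j^2&=\frac{\ell^2+\Lambda}{1+(-1)^jf_<(t_j)},\\
\phi_j&=-\Lambda t_j+\Phi+\frac{\tau(\Phi')^2}{1+4\alpha\tau}-\frac12\log(1+4\alpha\tau)-\mu_j^2\int_{t_j}^t\left(1+(-1)^jf\right).
\end{align*}
Let $Z_j=\e^{\phi_j}\cos(\mu_jy_2)$ for even $j$ and $Z_j=\e^{\phi_j}\cos(\mu_jy_3)$ for odd $j$. Differentiation gives
$$\partial_z\phi_j=\frac{\Phi'}{1+4\alpha\tau},\qquad\partial_t\phi_j=\partial_z^2\phi_j+(\partial_z\phi_j)^2-\mu_j^2\left(1+(-1)^jf\right),$$
so that $\mathcal L_fZ_j=0$.

Set $L=(\ell^2+\Lambda)h^{1+\gamma}/\pi\asymp n^{p-9/2}$. The third and fourth terms of $\phi_j$ add up to $\ell^2\tau+O(n^{p-5})$. By \eqref{intf}, for large $n_0$ we have $H\ge3L$ and
\begin{equation}\label{size}
\Big|\phi_j-(\psi-\Lambda t)-H(1+|\zeta|-\zeta^2)+L\Big(1-\cos\frac{\pi\tau}h\Big)\Big|\le\frac L{10}.
\end{equation}

\emph{Step 4: gluing.} Choose even functions $\chi_0,\chi_1,\chi_2$ and $\beta\in C_c^\infty(-1,1)$ such that
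\begin{align*}
&\chi_0=0\text{ on }[0,\tfrac14],&&\chi_0=1\text{ on }[\tfrac34,\infty),\\
&\chi_1=1\text{ on }[0,3],&&\chi_1=0\text{ on }[4,\infty),\\
&\chi_2=1\text{ on }[0,\tfrac94],&&\chi_2=0\text{ on }[\tfrac{11}4,\infty),
\end{align*}
and $\beta=1$ on $[0,\frac34]$. Write $\beta_j(t)=\beta((t-t_j)/h)$. In the $n$-th layer, set
$$v=\chi_0(\zeta)V+\chi_1(\zeta)\sum_{j\in\mathbb Z}\beta_j(t)Z_j.$$
Set $v=V$ on the rest of $\{0\le z<2d\}$, and $v=0$ for $z\ge2d$. We have $\psi(z_{n-1})+2H\le-cn^{p-1}$ for all large $n$, and each differentiation costs a power of $n$. Hence $v$ has the regularity required of a model.

Fix $t$, and let $j$ be the index with $t-t_j\in(-h/2,h/2]$. Then $\beta_j=1$ near $t$, and at most one other wave $Z_{j'}$, with $j'=j\pm1$, is present. In the layer, $\mathcal L_fv$ is the sum of the following errors. Each is produced by one wave. Each has compact support, in $z$, inside an open interval $U$ on which another wave is not cut off and has an exponent larger by at least $L$. The comparisons of exponents come from \eqref{size}.
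\begin{itemize}
\item[(a)] The two parts of $\mathcal L_f(\chi_0V)$, with $U=\{0<\pm\zeta<1\}$. Here $Z_j$ dominates $V$, since $1+|\zeta|-\zeta^2\ge1$.
\item[(b)] The two parts of $(1-\chi_2)\mathcal L_f(\chi_1\beta_iZ_i)$ for $i\in\{j,j'\}$, with $U=\{2<\pm\zeta<5\}$. Here $V$ dominates $Z_i$, since $1+|\zeta|-\zeta^2\le-1$.
\item[(c)] The term $\chi_2\beta_{j'}'Z_{j'}$, with $U=\{|\zeta|<3\}$. If it is nonzero, then $|t-t_{j'}|\ge3h/4$ and $|t-t_j|\le h/4$. Thus $\phi_j-\phi_{j'}\ge(\sqrt2-\frac15)L$, and $Z_j$ dominates $Z_{j'}$.
\end{itemize}

\emph{Step 5: absorbing the errors.} Let $F$ be one of these errors. On $U\times\R^2$, write $v=W_1+W_2+W_3$. Here $W_1=\e^{\phi}\cos(k\cdot y')$ is the dominant wave, $W_2$ is the cut-off wave producing $F$, and $W_3$ is the remaining term, possibly zero. If $\widetilde\phi$ denotes the exponent of $W_2$, then $\widetilde\phi-\phi\le-L$ on $U$.

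The three terms oscillate in $y'$ in the three directions $(1,0)$, $(0,1)$, $\theta_0$, in some order. Let $e\in\R^2$ be a unit vector orthogonal to the direction of $W_3$. Then $|e\cdot k|\ge|k|/\sqrt2$. Define a symmetric matrix field $m$ by
$$\tr(m\nabla^2\cdot)=-\e^{-\phi}\left(\frac{\cos(k\cdot y')}{(e\cdot k)^2}\,\partial_e^2+\frac{\sin(k\cdot y')}{(e\cdot k)\,\partial_z\phi}\,\partial_z\partial_e\right).$$
This operator maps $W_1$ to $1$ and $W_3$ to $0$. Thus \eqref{abs} applies with $\varrho=\tr(m\nabla^2W_2)$.

The function $\varrho$ and the entries of $Fm$ are sums of boundedly many products $X(\zeta)E(y)$. The factor $X$ belongs to a fixed finite subset of $G^{\sigma_0}$, built from the cutoffs and their derivatives. The factor $E$ is the product of $\e^{\widetilde\phi-\phi}$, two sines or cosines of frequency $O(n^p)$, a constant bounded by a power of $n$, and possibly $\partial_z\widetilde\phi$ and $1/\partial_z\phi$.

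The exponents $\phi$ and $\widetilde\phi$ are polynomials in $z$ on $U$. Within complex distance $n^{-5}$ of $U$, their derivatives are comparable to $n^p$ in modulus. Therefore $E$ is holomorphic within distance $n^{-5}$ of $U\times\R^2$, where
$$|E|\le n^C\exp\left(-L+Cn^{p-5}\right)\le\e^{-L/2}.$$
Cauchy's estimates, \eqref{ml} and \eqref{p} now give
\begin{align*}
\|XE\|_{\sigma,r,U\times\R^2}&\le C\e^{-L/2}\sum_{i\ge0}\frac{(Cn^3)^i}{(i!)^{\sigma-\sigma_0}}\sum_{i\ge0}\frac{(rn^5)^i}{(i!)^{\sigma-1}}\\
&\le C\exp\left(-L/2+Cn^{5/(\sigma-\sigma_0)}\right)\le\e^{-L/4}.
\end{align*}
By \eqref{neu}, the field $Fm/(1+\varrho)$, extended by zero, has $\|\cdot\|_{\sigma,r}$ norm at most $C\e^{-L/4}\le\e^{-n}$.

Let $b$ be the sum of these fields over the errors of all layers, at most seven per layer, and of their mirror images for $z<0$. For large $n_0$, we have $\|b(t,\cdot)\|_{\sigma,r}\le\varepsilon/3$ and $|f|\le\varepsilon/3$. Then $v$ solves \eqref{ev} with
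$$a=\diag(1,1+f,1-f)+b_0+b.$$
Finally, the shift $t\mapsto t+P$ changes each index $j$ by an even integer and multiplies all waves by $\e^{-\Lambda P}$. It leaves $Fm$ and $\varrho$ unchanged, so $a$ is $P$-periodic.
\end{proof}

Lemmas \ref{lemtr} and \ref{lemslab} yield the main result of the paper.

\begin{theorem}\label{thmC}
Let $N\ge4$, $B\ne0$, $T>0$, $\sigma>1$ and $0<\varepsilon<1$. There are a diffusion matrix $Q\in G^\sigma$, an open set $\omega$, a constant $M$ and solutions $u_k$ of \eqref{e1} such that:
\begin{itemize}
\item[(i)] the intersection of $\R^N\setminus\omega$ with any unit ball lies in a slab of width $\varepsilon$, so that $\omega$ is thick;
\item[(ii)] $u_k(0)\in\mathcal I_M$, $\|u_k(0)\|=1$, $\inf_k\|u_k(T)\|>0$, and
$$\|u_k\|_{H^1(0,T;L^2(\omega))}\longrightarrow0.$$
\end{itemize}
If $B$ is a nonzero multiple of $I_N$, one can take $\omega=\{|x_1|>\varepsilon/2\}$ and $\|Q-I_N\|_{\sigma,1}\le\varepsilon$.
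\end{theorem}

\begin{proof}
Let $T_0=T$. If the orbit of $x_*$ is injective, take $S=P=1$ and $\J=[-1,T+2]$. Otherwise, let $P$ be its least period, $S=P/2$ and $\J=\R/P\mathbb Z$. Apply Lemma \ref{lemslab} with $r=r_\J$, $d=\varepsilon/(5r_\J)$ and $\varepsilon/8$ in place of $\varepsilon$, and complete $a$ by an identity block. The assumptions on $q$ in Lemma \ref{lemtr} then hold for some $\kappa$ and $\eta$.

Define $w_k$ by mollifying \eqref{wk} in $s$, now with $\nu=N-2$. Since $v$ is supported in $\{|y_1|\le2d\}$, so is $w_k$, and \eqref{quasi} holds. For $\chi\not\equiv0$, the explicit form of $v$ on $\{|y_1|\le d\}$ gives $\liminf\|\chi(\cdot-t)w_k\|_{L^2}>0$ for $t=0$ and $t=T$. Lemma \ref{lemtr} now yields (i) and (ii) with $\omega=\R^N\setminus\Sigma$, after we discard finitely many terms and normalize.

If $B=\beta I_N$ with $\beta\ne0$, take $x_*=e_N$. Before applying Lemma \ref{lemtr}, replace the completed matrix $a$ and the solution $v$ by
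$$\e^{2\beta s}a(\theta(s),y)\quad\text{and}\quad v(\theta(s),y),\qquad\theta(s)=\int_0^s\e^{2\beta\tau}\,\dd\tau.$$
Equation \eqref{ev} is preserved and $q(s,y)=a(\theta(s),y)$, so we may take $\eta=\varepsilon/8$. On $\Sigma$, we have $|x_1|=\e^{-\beta s}|y_1|\le dr_\J<\varepsilon/2$.
\end{proof}

\begin{remark}
By scaling the $u_k$, for no $M>0$ is there an estimate $\|u_0\|\le\Omega(\|u\|_{H^1(0,T;L^2(\omega))})$ on $\mathcal I_M$ with $\Omega(\delta)\to0$ as $\delta\to0$. For $B=-I_N$, the same is true for every subset of $\{|x_1|>\varepsilon/2\}$, for instance a periodic array of balls that avoids the slab.
\end{remark}

\begin{remark}
The inverse problem in Theorem \ref{thmC} still has a unique solution. Indeed, the coefficients are smooth and $\omega$ is open, so unique continuation applies; Lipschitz regularity in space and $C^{1/3}$ regularity in time would suffice \cite{KT}. What is lost is uniformity at infinity, where the coefficients \eqref{defa} have no common modulus of continuity in time.
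\end{remark}

\section{Conclusion and final comments}
For $N\ge4$ and any $B\ne0$, conditional stability from all thick sets holds for all diffusion matrices in $G^\sigma$ if and only if $\sigma=1$. In that case the rate is $|\log\delta|^{-2}$, and it cannot be improved when $\omega$ misses a ball. Logarithmic convexity is more fragile than the stability it was used to prove, since a small analytic perturbation already destroys it.

The counterexamples use three variables transverse to the drift, and we do not know whether they exist for $N\le3$. We have not treated the classes lying between $G^1$ and $\bigcap_{\sigma>1}G^\sigma$. All our results concern second-order diffusion and the Lebesgue measure. The effect of a variable $Q$ in the two other settings of \cite{CM}, fractional diffusion and the invariant measure, is not addressed here.

\begin{thebibliography}{99}

\bibitem{ACM} E. M. Ait Ben Hassi, S. E. Chorfi and L. Maniar, Inverse problems for general parabolic systems and application to Ornstein-Uhlenbeck equation, \emph{Discrete Contin. Dyn. Syst. Ser. S} 17 (2024), 1966--1980.

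\bibitem{AB} P. Alphonse and J. Bernier, Smoothing properties of fractional Ornstein-Uhlenbeck semigroups and null-controllability, \emph{Bull. Sci. Math.} 165 (2020), 102914.

\bibitem{AM} P. Alphonse and J. Martin, Approximate null-controllability with uniform cost for the hypoelliptic Ornstein-Uhlenbeck equations, arXiv:2201.01516.

\bibitem{An} S. B. Angenent, Nonlinear analytic semiflows, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990), 91--107.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.

\bibitem{BEP} K. Beauchard, M. Egidi and K. Pravda-Starov, Geometric conditions for the null-controllability of hypoelliptic quadratic parabolic equations with moving control supports, arXiv:1908.10603.

\bibitem{BGST} C. Bombach, F. Gabel, C. Seifert and M. Tautenhahn, Observability for non-autonomous systems, arXiv:2203.08469.

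\bibitem{Ch} S. E. Chorfi, Logarithmic convexity of evolution equations and application to inverse problems, arXiv:2506.19954.

\bibitem{CM1} S. E. Chorfi and L. Maniar, Logarithmic stability estimates for initial data in Ornstein-Uhlenbeck equation on $L^2$-space, arXiv:2301.12907.

\bibitem{CM} S. E. Chorfi and L. Maniar, Stability estimates for initial data in general Ornstein-Uhlenbeck equations, in \emph{Control Theory and Inverse Problems}, Birkh\"auser, Cham, 2024; arXiv:2306.06763.

\bibitem{DP} D. Del Santo and M. Prizzi, Backward uniqueness for parabolic operators with non-Lipschitz coefficients, arXiv:math/0402138.

\bibitem{EMZ} L. Escauriaza, S. Montaner and C. Zhang, Analyticity of solutions to parabolic evolutions and applications, \emph{SIAM J. Math. Anal.} 49 (2017), 4064--4092.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, The cost of approximate controllability for heat equations: the linear case, \emph{Adv. Differential Equations} 5 (2000), 465--514.

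\bibitem{KT} H. Koch and D. Tataru, Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients, arXiv:0704.1349.

\bibitem{LZ} J. Long and Z. Zhao, Optimal weighted $L^2$ Hessian estimates for parabolic equations under general diffusion marginals, arXiv:2608.16119.

\bibitem{Mi} K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, \emph{Arch. Rational Mech. Anal.} 54 (1974), 105--117.

\bibitem{Ph} K. D. Phung, Note on the cost of the approximate controllability for the heat equation with potential, \emph{J. Math. Anal. Appl.} 295 (2004), 527--538.

\bibitem{Pl} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.} 11 (1963), 95--100.

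\bibitem{Ve} S. Vessella, A continuous dependence result in the analytic continuation problem, \emph{Forum Math.} 11 (1999), 695--703.

\end{thebibliography}

\end{document}
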